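\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\RMSE}{RMSE}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Cost of Privacy in Synthetic Control\\ Is the Weight of the Heaviest Donors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic control predicts the untreated outcomes of a target unit by a weighted combination of $n$ donor units. When the donors are people, the prediction should be differentially private. The existing error bound for this task, due to Rho, Cummings and Misra, grows as $n/\eps$ for outcomes in $[-1,1]$. In this work, we determine the cost of privacy. For $\eps$-private prediction of $T_1$ periods it is additive, and up to constants it equals the total weight of the $\lceil T_1/\eps\rceil$ heaviest donors. The upper bound needs only a standard extrapolation condition, with no restriction on rank or spectrum. The lower bound holds for every weight vector. Under concentrated privacy the same is true with $\sqrt{T_1}$ in place of $T_1$. Our general algorithm takes exponential time, so we also give one that solves a single quadratic program. For panels with strong factors and $T_0$ pre-intervention periods, the minimax error is of order $T_0^{-1/2}+n^{-1/2}+T_1/(n\eps)$. The efficient algorithm attains this rate when $T_1\ge\log n$, and otherwise loses at most $O(\sqrt{\log n})$ in the last term.
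\end{abstract}

\section{Introduction}

A treated unit never reveals the outcome it would have had without treatment, so an estimate of a causal effect rests on a prediction of that outcome. Synthetic control \cite{AG03,ADH10} makes the prediction from untreated units, called donors. It finds weights under which the donors reproduce the target's history, and applies those weights to the donors' later outcomes. If the donors are patients in an external control arm, the published prediction is a function of their medical records.

Rho, Cummings and Misra \cite{RCM23} brought differential privacy \cite{DMNS06} to this setting. They identified the main obstacle: each donor is a feature of the regression and not a sample, so the usual sensitivity bounds do not apply. Their main theorem bounds the root mean squared error (RMSE) by $O(n/\eps)$. However, outcomes lie in $[-1,1]$, so predicting zero already has error at most one. We know of no later improvement, and of no lower bound on the error of private synthetic control.

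This paper shows that private synthetic control can be consistent, and gives matching upper and lower bounds on what privacy costs.

\subsection{Our Contributions}

Let $f$ be the true donor weights, and let $\|f\|_{(k)}$ be the sum of the $k$ largest $|f_i|$. Put $k=\lceil T_1/\eps\rceil$ for pure privacy and $k=\lceil\sqrt{T_1}/\eps\rceil$ for concentrated privacy.

Our main result (Theorem \ref{thm.acc}) compares a private algorithm with non-private synthetic control whose weights are capped. It holds in the full model of \cite{RCM23}. Suppose in addition that the post-intervention signal is a linear extrapolation of the pre-intervention signal, with constant $L$. If the noise is bounded by $s$ and $\|f\|_1=1$, the theorem gives (Corollary \ref{cor.del})
\begin{equation}\label{eq.headline}
\RMSE\le CL\Big(\|f\|_{(k)}+s\|f\|_2\sqrt{\log 2n}+\big(s^2\log(2n)/T_0\big)^{1/4}\Big).
\end{equation}
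Only the first term depends on $\eps$. Theorem \ref{thm.lower} shows that for \emph{every} $f$, every private algorithm has error at least $\|f\|_{(k)}/200$ on some panel with $L=1$, even without noise. For example, if the target is an average of $N\ge k$ unknown donors, pure privacy costs $\Theta(T_1/(N\eps))$, whatever the size and rank of the pool.

The proof rests on one identity. Deleting a set of donors has the same effect on the remaining weights as shifting the target by a small combination of the deleted donors. These shifts form a set of small Gaussian width. Hence the prediction is stable under all deletions at once, including deletions chosen after seeing the noise.

The algorithm behind \eqref{eq.headline} takes exponential time. Our second algorithm is efficient. In general its bound has one extra term (Corollary \ref{cor.tar}). When the factors are strong, we determine the entire minimax rate (Theorem \ref{thm.minimax}). The efficient algorithm attains that rate, except for the logarithmic loss under pure privacy noted in the abstract.

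\subsection{Related Work}

\paragraph{Synthetic Control.}
The method of \cite{AG03,ADH10} restricts the weights to the simplex. Elastic net penalties were proposed in \cite{DI16}, and the signal-plus-noise model that we use comes from \cite{ASS18}. Our two distributional assumptions are versions of the subspace inclusion and balanced spectrum conditions of \cite{ASS20}. Writing the weights as a function of a dual variable is standard, as in \cite{BFR21}. The last two terms of \eqref{eq.headline} come from the usual slow-rate analysis of the Lasso. We claim neither novelty nor optimality for them.

\paragraph{Differentially Private Estimation.}
The closest work is \cite{RCM23}, which we discuss in Section \ref{s.compare}. Private balancing weights have also been studied for average treatment effects \cite{OA24} and for treatment rules \cite{LC26}.

Our first algorithm uses the principle that a statistic which is stable under deletions can be released privately \cite{CD20,FDY22,LRSS25}. Its max--min step is a variant of the monotonization of Linder, Raskhodnikova, Smith and Steinke \cite{LRSS25}. Our contribution there is the stability bound. Stability of ordinary least squares under deletions is studied in \cite{BGM20,AFN25}.

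Our second algorithm applies objective perturbation \cite{CMS11,KST12} to the dual problem, and follows \cite{RKW23} in using the generalized linear form of that problem. Obtaining pure privacy from a weaker guarantee by randomizing the output is in the spirit of \cite{LWMW25}, and polynomially tailed noise goes back to \cite{NRS07}. The lower bounds use the packing \cite{HT10,BS16} and fingerprinting \cite{BUV14,DSSUV15} methods.

\section{Model and Preliminaries}

\subsection{Our Model}\label{s.model}

There are $n\ge2$ donors, $T_0$ pre-intervention periods and $T_1=T-T_0$ post-intervention periods. As in \cite{RCM23}, the donor matrix $X\in\R^{n\times T}$ and the target $y\in\R^T$ satisfy
\[
X=M+Z,\qquad y=m+z,\qquad m=M^\top f,\qquad \|f\|_1\le1 .
\]
The signals $M,m$ are deterministic, and all entries of $X,M,y,m$ lie in $[-1,1]$. We impose $m=M^\top f$ in all periods, as the proofs in \cite{RCM23} do. The subscripts $pre$ and $post$ select periods, and $X_t,M_t,Z_t$ denote columns.

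Every noise entry has mean zero and lies in $[-s,s]$, where $0<s\le2$. For each $t>T_0$, the entries of $Z_{pre}$, $z_{pre}$ and $Z_t$ are mutually independent. This includes the i.i.d.\ noise of \cite{RCM23}. It also allows unequal distributions, and serial dependence after the intervention.

We write $A,\bar M,\bar Z,\bar y,\bar m$ for $X_{pre},M_{pre},Z_{pre},y_{pre},m_{pre}$ divided by $\sqrt{T_0}$. The rows $a_i$ of $A$ and the rows of $\bar M$ then have norm at most one. Unmarked norms are Euclidean or spectral, $\|U\|_{L^2}=(\E U^2)^{1/2}$, and $\ell=\log(2n)$. The function $\clip$ truncates each coordinate to $[-1,1]$. We set $\|f\|_{(j)}=\|f\|_1$ for $j\ge n$. The letter $C$ denotes absolute constants.

\subsection{Synthetic Control}

An algorithm sees $(X,y_{pre})$ and outputs $\hat y\in\R^{T_1}$. Its error is
\[
\RMSE(\hat y)=\frac{\E\|\hat y-m_{post}\|}{\sqrt{T_1}}\le\max_{t>T_0}\|\hat y_t-m_t\|_{L^2}.
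\]
Fix a cap $\tau>0$ and penalties $\lambda>0$, $\mu\ge0$. The \emph{capped weights} for a target $u\in\R^{T_0}$ are
\begin{equation}\label{eq.obj}
g(u)=\argmin_{\|g\|_\infty\le\tau}\ \tfrac12\|A^\top g-u\|^2+\tfrac\lambda2\|g\|^2+\mu\|g\|_1 .
\end{equation}
The non-private prediction is $y^{cap}=\clip(X_{post}^\top g(\bar y))$.

Let $\phi(x)=\sign(x)\min\{\tau,(|x|-\mu)_+/\lambda\}$. This function is nondecreasing, $1/\lambda$-Lipschitz and bounded by $\tau$. The optimality conditions for \eqref{eq.obj} read
\begin{equation}\label{eq.kkt}
g=g(u)\quad\Longleftrightarrow\quad g_i=\phi\big(\ip{a_i}{u-A^\top g}\big)\text{ for all }i .
\end{equation}
For $S\subseteq[n]$, let $g^S$ solve \eqref{eq.obj} with $u=\bar y$ and the added constraints $g_i=0$ for $i\in S$. It satisfies the equations in \eqref{eq.kkt} for $i\notin S$.

\subsection{Differential Privacy}

Two databases are neighbors if they have the same $y_{pre}$ and their donor matrices in $[-1,1]^{n\times T}$ differ in one row. Let $Q,Q'$ be the output laws on arbitrary neighbors. An algorithm is $(\eps,\delta)$-DP if $Q(O)\le e^\eps Q'(O)+\delta$ for all events $O$, and $\eps$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if the R\'enyi divergences satisfy $D_\alpha(Q\|Q')\le\rho\alpha$ for all $\alpha>1$.

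We use the following facts \cite{DMNS06,BS16}.
\begin{itemize}
\item Adding Laplace noise of scale $d/\eps$ to a real query of sensitivity $d$ is $\eps$-DP. Adding $N(0,\sigma^2I)$ to a query of $\ell_2$ sensitivity $d$ is $d^2/(2\sigma^2)$-zCDP.
\item The parameters $\eps$ and $\rho$ add under adaptive composition, and post-processing does not increase them.
\item $\eps$-DP implies $\frac12\eps^2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\item For databases differing in $j$ rows, the KL divergence between the outputs is at most $j\eps$ under $\eps$-DP, and at most $j^2\rho$ under $\rho$-zCDP.
\end{itemize}
Throughout, $0<\eps\le1$. We treat two regimes together, and \emph{$\eps$-private} has the following meaning in each:
\[
\text{pure: $\eps$-DP, with } k=\lceil T_1/\eps\rceil;\qquad
\text{concentrated: $\tfrac12\eps^2$-zCDP, with } k=\lceil\sqrt{T_1}/\eps\rceil .
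\]
For $\delta\le1/e$, the concentrated regime with parameter $\eps/(2\sqrt{\log(1/\delta)})$ gives $(\eps,\delta)$-DP, with $k=\lceil2\sqrt{T_1\log(1/\delta)}/\eps\rceil$.

\section{Differentially Private Synthetic Control (DPSC) Algorithms}

Both algorithms start from the capped weights \eqref{eq.obj}, and neither adds noise to the weight vector or to the donor matrix. Their tuning parameters are public. Privacy holds whether or not these parameters are well chosen, and whether or not the model is correct.

\subsection{DPSC via Donor Deletion $DPSC_{del}$}

A single adversarial donor can move $y^{cap}$ by much more than its own weight, because the other weights adjust to it. Algorithm \ref{alg.del} therefore recomputes the prediction on subsets of the pool, and combines the results into a statistic of low sensitivity.

\begin{algorithm}[h]
\caption{$DPSC_{del}(X,y_{pre},\tau,\lambda,\mu,K,\eps)$, with $K\ge0$}\label{alg.del}
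\begin{algorithmic}
\State \textbf{Step 1: Learn weights on each subset}
\State For all $S\subseteq[n]$ and $t>T_0$, let $P_t(S)=\clip(\ip{g^S}{X_t})$.
\State \textbf{Step 2: Stabilize and release}
\State Let $\gamma=\tau\big(K+2+5s\sqrt{\ell/\lambda}\big)$ and
\[V_t=\max_{S\subseteq[n]}\ \min_{S'\supseteq S}\ \big\{P_t(S')+\gamma|S'|-2\gamma|S|\big\}.\]
\State Output $y^{del}_t=V_t+\mathrm{Lap}(2k\gamma)$, independently for each $t>T_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.priv}
$DPSC_{del}$ is $\eps$-private.
\end{theorem}

The parameter $K$ is a guess at how fast the predicted signal moves when the target moves. The amount by which the guess fails is
\[
\cE_t=\min\Big\{2,\ \sup_{\|\Delta\|\le1}\big(|\ip{g(\bar y+\Delta)-g(\bar y)}{M_t}|-K\|\Delta\|\big)\Big\}.
\]

\begin{theorem}\label{thm.acc}
For every instance of the model and all tuning parameters,
\[
\RMSE(y^{del})\le\RMSE(y^{cap})+4k\tau\Big(K+2+5s\sqrt{\ell/\lambda}\Big)+\max_{t>T_0}\|\cE_t\|_{L^2}.
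\]
Moreover, $\cE_t=0$ whenever $K^2\ge M_t^\top(AA^\top+\lambda I)^{-1}M_t$. This always holds for $K=\sqrt{n/\lambda}$.
\end{theorem}

Sections \ref{s.priv} and \ref{s.acc} prove these theorems. Section \ref{s.closed} shows that a constant $K$ suffices under the extrapolation condition.

\subsection{DPSC via Target Perturbation $DPSC_{tar}$}

Algorithm \ref{alg.tar} solves \eqref{eq.obj} once. It adds secret noise to the target, although the target needs no protection. This noise hides the way in which the other weights adjust to any one donor.

\begin{algorithm}[h]
\caption{$DPSC_{tar}(X,y_{pre},\tau,\mu,\eps)$, with $k\tau\ge1/n$}\label{alg.tar}
\begin{algorithmic}
\State \textbf{Step 1: Learn weights for a perturbed target}
\State Let $\eps_0=\eps/(30\sqrt{T_1\ell})$ in the pure regime and $\eps_0=\eps/9$ in the concentrated regime.
\State Let $\lambda=2/\eps_0$ and $\nu=\tau/\eps_0$. Sample $\xi\sim N(0,\nu^2I_{T_0})$ and compute $g(\bar y+\xi)$ exactly.
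\State \textbf{Step 2: Predict and release}
\State Pure regime: sample $\zeta\in\R^{T_1}$ with density $q(\zeta)\propto(12k\tau+\|\zeta\|_\infty)^{-(2T_1+1)}$.
\State Concentrated regime: sample $\zeta\sim N(0,(3k\tau)^2I_{T_1})$.
\State Output $y^{tar}=\clip(X_{post}^\top g(\bar y+\xi))+\zeta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.privtar}
$DPSC_{tar}$ is $\eps$-private.
\end{theorem}

\begin{theorem}\label{thm.acctar}
Let $y^{cap,\nu}$ be the non-private prediction when each entry of $y_{pre}$ carries extra independent $N(0,T_0\nu^2)$ noise. Then $\RMSE(y^{tar})\le\RMSE(y^{cap,\nu})+12k\tau$.
\end{theorem}

The proofs are in Sections \ref{s.privtar} and \ref{s.acctar}.

\subsection{Comparison with Output Perturbation}\label{s.compare}

Let $f^{reg}=(X_{pre}X_{pre}^\top+\frac{\lambda'}2I)^{-1}X_{pre}y_{pre}$ be the ridge weights of \cite{RCM23}, and let $\eps_1$ be the budget spent on releasing them. The bound in \cite[Theorem 3.2]{RCM23} is a sum of nonnegative terms, of which the first is
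\[
\frac{\|M_{post}\|}{\sqrt{T_1}}\Big(\E\|f^{reg}-f\|+\frac{4T_0\sqrt{8+n}}{\lambda'\eps_1}\Big).
\]
Since $\|f^{reg}\|\le2T_0\sqrt n/\lambda'$, the parenthesis is at least $\|f\|$ when $\eps_1\le2$. That bound is then at least $\|m_{post}\|/\sqrt{T_1}$, the error of predicting zero, for every instance and every $\lambda'$. The bound of Theorem \ref{thm.acc} tends to this value when $K=\sqrt{n/\lambda}$ and $\tau\to0$. So its infimum over the tuning parameters is never larger than the earlier bound.

The earlier theorem assumes $\|f^{reg}\|_\infty\le\psi$. In that case we may take $\tau=\psi$, $\mu=0$ and $\lambda=\lambda'/(2T_0)$, so that $g(\bar y)=f^{reg}$. Theorem \ref{thm.acc} then applies to the same ridge estimator.

\section{Privacy Guarantees of $DPSC_{del}$}\label{s.priv}

\subsection{Sensitivity of $V_t$}

\begin{proof}[Proof of Theorem \ref{thm.priv}]
Let $X,X'$ differ in row $i$, and let $S$ attain the maximum defining $V_t(X)$. If $i\in S'$, then $P_t(S')$ is the same on both databases. Using $S\cup\{i\}$ in the maximum for $X'$ gives
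\[
V_t(X')\ge\min_{S'\supseteq S\cup\{i\}}\{P_t(S')+\gamma|S'|\}-2\gamma(|S|+1)\ge V_t(X)-2\gamma .
\]
By symmetry $V_t$ has sensitivity $2\gamma$, so each output coordinate is $(1/k)$-DP. The whole output is therefore both $(T_1/k)$-DP and $T_1/(2k^2)$-zCDP. The definition of $k$ finishes the proof.
\end{proof}

\subsection{Dependence on the heaviest donors}

The lower bound in \cite{RCM23} concerns the sensitivity of $f^{reg}$, so it does not limit the accuracy of other algorithms. The next theorem applies to every algorithm, even one that knows $f$.

\begin{theorem}\label{thm.lower}
Fix $n,T_0,T_1$, any $f$ with $\|f\|_1\le1$, and $s\le1/2$.
\begin{enumerate}
\item[(a)] Fix any admissible noise distribution, possibly zero. Every $\eps$-private algorithm has $\RMSE\ge\|f\|_{(k)}/200$ for some $M$.
\item[(b)] Let $\delta\le\eps/(20\sqrt{T_1})$ and $j=\lfloor\sqrt{T_1}/(4\eps)\rfloor$. Every $(\eps,\delta)$-DP algorithm has $\RMSE\ge s\|f\|_{(j)}/14$ for some $M$ and some noise with independent entries.
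\end{enumerate}
In both parts $M$ has rank at most one, and $M_t=\bar M\theta_t$ with $\|\theta_t\|\le1$ for all $t>T_0$.
\end{theorem}

We prove (a) here, using a standard consequence of Fano's inequality. Part (b) is proved in Appendix \ref{app.lower}.

\begin{lemma}\label{lem.fano}
Suppose instances indexed by $v\in\{\pm1\}^{T_1}$ have $m_{post}=\beta v$. Suppose the output laws satisfy $\mathrm{KL}(Q_v\|Q_0)\le T_1/2$ for some law $Q_0$. Then $\RMSE\ge\beta/25$ on some instance.
\end{lemma}
\begin{proof}
Draw $v$ uniformly. Its coordinates are independent, so the mutual informations satisfy $\sum_tI(v_t;\hat y)\le I(v;\hat y)\le T_1/2$. Let $\bar e$ be the average over $t$ of $\Pr[\sign\hat y_t\ne v_t]$, counting zero as positive. By Fano's inequality and concavity, the binary entropy of $\bar e$ is at least $\log2-\frac12>0.19$. The binary entropy of $1/25$ is below $0.17$, so $\bar e>1/25$. Each sign error costs at least $\beta$, and the RMSE is at least the mean absolute error.
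\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}(a)]
Let $j=\lceil k/4\rceil$. Give each of the $\min\{j,n\}$ heaviest donors the signal $\frac12\sign(f_i)(\mathbf 1_{T_0},v)$, and give the others zero. Then $\theta_t=v_t\mathbf 1/\sqrt{T_0}$ works, and $m_{post}=\frac12\|f\|_{(j)}v$. The vector $m_{pre}$ does not depend on $v$.

Let $Q_0$ be the output law for $v=0$. With the noise held fixed, the databases for $v$ and $0$ differ in at most $j$ rows. By convexity of KL, we get $\mathrm{KL}(Q_v\|Q_0)\le j^2\eps^2/2$ in both regimes, and also $\mathrm{KL}(Q_v\|Q_0)\le j\eps$ in the pure regime. If $j=1$, the first bound is at most $T_1/2$. If $j\ge2$, then $2j\le4j-4\le k-1$, and the bound for the relevant regime is again at most $T_1/2$. Now apply Lemma \ref{lem.fano} and $\|f\|_{(j)}\ge\|f\|_{(k)}/4$.
\end{proof}

\section{Accuracy Guarantees of $DPSC_{del}$}\label{s.acc}

\subsection{Accuracy of post-intervention prediction $y^{del}$}

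We must show that $|P_t(S)-P_t(\emptyset)|$ is not much larger than $\gamma|S|$, for all $S$ at once. The first lemma expresses all $2^n$ regressions through the single map $g(\cdot)$.

\begin{lemma}\label{lem.shift}
For each $S\subseteq[n]$ there is a vector $\Delta_S=\sum_{i\in S}c_ia_i$, with $|c_i|\le\tau$, such that $g^S$ and $g(\bar y+\Delta_S)$ agree outside $S$. It depends only on the pre-intervention data.
\end{lemma}
\begin{proof}
Let $r=\bar y-A^\top g^S$, and define $c_i=\phi(\ip{a_i}{r})$ for every $i\in[n]$. Then $c_i=g^S_i$ for $i\notin S$. With $\Delta_S=\sum_{i\in S}c_ia_i$ we have $\bar y+\Delta_S-A^\top c=r$. By \eqref{eq.kkt}, $c=g(\bar y+\Delta_S)$.
\end{proof}

\begin{lemma}\label{lem.lip}
If $h=g(u)-g(u')$, then $h^\top(AA^\top+\lambda I)h\le\|u-u'\|^2$ and $\|h\|\le\|u-u'\|/(2\sqrt\lambda)$.
\end{lemma}
\begin{proof}
As $\phi$ is nondecreasing and $1/\lambda$-Lipschitz, \eqref{eq.kkt} gives $\lambda h_i^2\le h_i\ip{a_i}{u-u'-A^\top h}$. Summing over $i$ gives
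\[
\|A^\top h\|^2+\lambda\|h\|^2\le\|A^\top h\|\,\|u-u'\|.
\]
Hence $\|A^\top h\|\le\|u-u'\|$, which proves the first claim. The second follows from $xd-x^2\le d^2/4$.
\end{proof}

Put $h_S=g(\bar y+\Delta_S)-g(\bar y)$. The delicate term is the post-intervention noise $\ip{h_S}{Z_t}$. For sets of size $j$, Cauchy--Schwarz loses a factor $\sqrt n$, and a union bound loses a factor $\sqrt j$. Lemma \ref{lem.shift} lets us avoid both losses. We use two known results.
\begin{itemize}
\item \emph{Sudakov--Fernique} \cite[Theorem 7.2.11]{Ver18}. If centered Gaussian processes satisfy $\E(U_a-U_b)^2\le\E(U'_a-U'_b)^2$ for all $a,b$, then $\E\max_aU_a\le\E\max_aU'_a$.
\item \emph{Convex concentration} \cite[Theorem 6.10]{BLM13}. If $F$ is a convex $d$-Lipschitz function of independent variables in $[-s,s]$, then $\Pr[F>\E F+2sdx]\le e^{-x^2/2}$ for $x\ge0$.
\end{itemize}

\begin{lemma}\label{lem.noise}
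Let $\sigma=s\tau/\sqrt\lambda$ and $W_t=\max_S\big(|\ip{h_S}{Z_t}|-5\sigma\sqrt\ell\,|S|\big)$. Then $W_t\ge0$ and $\|W_t\|_{L^2}\le\sigma$.
\end{lemma}
\begin{proof}
Condition on the pre-intervention data. This fixes every $h_S$ and does not change the law of $Z_t$. Since $h_\emptyset=0$, we have $W_t\ge0$. For $j\in[n]$, let $F_j(x)=\max_{|S|\le j}|\ip{h_S}{x}|$. This function is convex, and by Lemma \ref{lem.lip} it is $j\tau/(2\sqrt\lambda)$-Lipschitz.

Let $G\in\R^n$ and $G'\in\R^{T_0}$ be standard Gaussian vectors. Replacing the entries of $Z_t$ one at a time by independent uniform signs times $s$ can only increase the mean of a convex function. Since $\E[G\mid\sign G]=\sqrt{2/\pi}\,\sign G$, Jensen's inequality then gives
\[
\E F_j(Z_t)\le s\sqrt{\pi/2}\;\E F_j(G)\le s\sqrt{2\pi}\;\E\max_{|S|\le j}\ip{h_S}{G}.
\]
The last step uses symmetry and $h_\emptyset=0$. Lemma \ref{lem.lip} gives $\|h_S-h_{S'}\|\le\|\Delta_S-\Delta_{S'}\|/(2\sqrt\lambda)$. By Sudakov--Fernique and Lemma \ref{lem.shift},
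\[
\E\max_{|S|\le j}\ip{h_S}{G}\le\frac{1}{2\sqrt\lambda}\E\max_{|S|\le j}\ip{\Delta_S}{G'}\le\frac{j\tau}{2\sqrt\lambda}\E\max_i|\ip{a_i}{G'}|\le\frac{j\tau\sqrt{2\ell}}{2\sqrt\lambda}.
\]
Thus $\E F_j(Z_t)\le j\sigma\sqrt{\pi\ell}\le2j\sigma\sqrt\ell$. By convex concentration, for $x\ge0$,
\[
\Pr\big[F_j(Z_t)>j\sigma(5\sqrt\ell+x)\big]\le e^{-(3\sqrt\ell+x)^2/2}\le(2n)^{-4}e^{-x^2/2}.
\]
Integrating gives $\E(F_j(Z_t)-5j\sigma\sqrt\ell)_+^2\le2j^2\sigma^2(2n)^{-4}$. The sum of these bounds over $j\in[n]$ is at most $\sigma^2$, and it bounds $\E W_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.acc}]
Let $\alpha_t=\max_S(|P_t(S)-P_t(\emptyset)|-\gamma|S|)$. Taking $S'=S$ in the definition of $V_t$ shows $V_t\le P_t(\emptyset)+\alpha_t$. Taking $S=\emptyset$ shows $V_t\ge P_t(\emptyset)-\alpha_t$. So $|V_t-y^{cap}_t|\le\alpha_t$.

We claim that $\alpha_t\le\cE_t+W_t$. Since $\alpha_t\le2$, we may assume $\cE_t<2$. Sets with $\tau|S|>1$ have $\gamma|S|>2$, so they do not attain the maximum. For every other set, $\|\Delta_S\|\le\tau|S|\le1$. By Lemma \ref{lem.shift},
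\[
\ip{g^S-g(\bar y)}{X_t}=\ip{h_S}{M_t}+\ip{h_S}{Z_t}-\sum_{i\in S}g_i(\bar y+\Delta_S)X_{it}.
\]
Clipping does not increase distances. Therefore
\[
|P_t(S)-P_t(\emptyset)|\le(\cE_t+K\tau|S|)+(W_t+5\sigma\sqrt\ell\,|S|)+\tau|S|\le\cE_t+W_t+\gamma|S|,
\]
which proves the claim.

The Laplace noise has $L^2$ norm $2\sqrt2k\gamma$, and $\|W_t\|_{L^2}\le\sigma\le\gamma$. Hence $\|y^{del}_t-y^{cap}_t\|_{L^2}\le\|\cE_t\|_{L^2}+4k\gamma$, and the triangle inequality gives the bound.

Finally, let $h=g(\bar y+\Delta)-g(\bar y)$. Cauchy--Schwarz and Lemma \ref{lem.lip} give $\ip{h}{M_t}^2\le\|\Delta\|^2M_t^\top(AA^\top+\lambda I)^{-1}M_t$. Together with $\|M_t\|^2\le n$, this proves the last two statements.
\end{proof}

\subsection{Closed-form bounds on RMSE}\label{s.closed}

Fitting the past is informative only if the future is related to it. We consider two such relations. The first places no restriction on the rank or the singular values.

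\begin{assumption}[Extrapolation]\label{a.link}
There is $L\ge1$ such that, for each $t>T_0$, $M_t=\bar M\theta_t$ for some $\theta_t$ with $\|\theta_t\|\le L$.
\end{assumption}

\begin{assumption}[Strong factors]\label{a.strong}
$M$ and $M_{pre}$ have the same rank, and every nonzero singular value of $\bar M$ is at least $\sqrt{cn}$, where $0<c\le1$.
\end{assumption}

Assumption \ref{a.strong} implies Assumption \ref{a.link} with $\theta_t=\bar M^+M_t$ and $L=c^{-1/2}$. We write $C_c$ for constants that depend only on $c$.

\begin{corollary}\label{cor.del}
Let $\lambda=s^2\ell$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a.link}, let $p\ge\max\{\|f\|_{(k)},1/n\}$. Take $\tau=p/k$, $\mu=5s\sqrt{\ell/T_0}$ and $K=3L$. Then
\[\RMSE(y^{del})\le CL\big(p+s\|f\|_2\sqrt\ell+(s^2\ell/T_0)^{1/4}\big).\]
\item[(b)] Under Assumption \ref{a.strong}, take $\tau=2/(cn)$, $\mu=0$ and $K=4c^{-3/2}$. Then
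\[\RMSE(y^{del})\le C_c\big(s/\sqrt{T_0}+s/\sqrt n+k/n\big).\]
\end{enumerate}
\end{corollary}

The corollary follows from a non-private estimate. We state it with extra target noise, so that it also serves in Section \ref{s.acctar}. Let $\nu\ge0$, let $\xi\sim N(0,\nu^2I)$ be independent of the data, and put $u=\bar y+\xi$ and $\omega^2=s^2/T_0+\nu^2$. For $t>T_0$ define
\[
B_t=\min\Big\{2,\sup_{\|\Delta\|\le1}\big(|\ip{g(u+\Delta)}{M_t}-m_t|-K\|\Delta\|\big)\Big\},\qquad B_0=\min\{2,s\|g(u)\|\}.
\]
Let $b=\max_{t>T_0}\|B_t\|_{L^2}+\|B_0\|_{L^2}$. The weights $g(u)$ are independent of $Z_t$, so Jensen's inequality gives $\E\min\{4,\ip{g(u)}{Z_t}^2\}\le\E B_0^2$. By the triangle inequality,
\begin{equation}\label{eq.b}
\RMSE(y^{cap,\nu})\le b,\qquad\text{and}\qquad\cE_t\le2B_t\ \text{ when }\nu=0 .
\end{equation}

\begin{lemma}\label{lem.np}
Let $f^\tau$ be $f$ with its entries truncated to $[-\tau,\tau]$.
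\begin{enumerate}
\item[(a)] Under Assumption \ref{a.link}, if $\lambda\ge s^2$, $\mu=5\omega\sqrt\ell$ and $K=3L$, then
\[b\le CL\big(\|f-f^\tau\|_1+\sqrt\lambda\,\|f^\tau\|+\sqrt\mu+1/n\big).\]
\item[(b)] Under Assumption \ref{a.strong}, if $\tau=2/(cn)$, $\mu=0$ and $K=4c^{-3/2}$, then $b\le C_c(\omega+s/\sqrt n+\lambda/n)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app.np}.

\begin{proof}[Proof of Corollary \ref{cor.del}]
Take $\nu=0$. Theorem \ref{thm.acc} and \eqref{eq.b} give $\RMSE(y^{del})\le3b+4k\tau(K+7)$. In (a), fewer than $k$ entries of $f$ exceed $p/k$ in absolute value, so $\|f-f^\tau\|_1\le p$. In (b), $\lambda/n\le Cs/\sqrt n$. Now apply Lemma \ref{lem.np}.
\end{proof}

\subsection{Cost of privacy in synthetic control}

If $\|f\|_1=1$, then $p=\|f\|_{(k)}$ is allowed in Corollary \ref{cor.del}(a), which gives \eqref{eq.headline}. The only term there that depends on $\eps$ matches Theorem \ref{thm.lower}(a) up to a factor $O(L)$. This holds for every such $f$ and all $n,T_0,T_1,\eps$, and it holds already for i.i.d.\ noise. For $(\eps,\delta)$-DP with fixed $s$ and $L$, Theorem \ref{thm.lower}(b) matches this term up to $O(\sqrt{\log(1/\delta)})$, provided $\sqrt{T_1}\ge4\eps$.

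With strong factors, all three terms of the upper bound are tight.

\begin{theorem}\label{thm.minimax}
Fix $c\le1/4$ and $s\le1/2$. Over the instances of Section \ref{s.model} that satisfy Assumption \ref{a.strong}, the minimax RMSE of $\eps$-private algorithms is
\[
\Theta\Big(\min\Big\{1,\ \frac1{\sqrt{T_0}}+\frac1{\sqrt n}+\frac kn\Big\}\Big),
\]
with constants depending only on $c$ and $s$.
\end{theorem}

\begin{remark}
The proof is in Appendix \ref{app.lower}. Unlike Theorem \ref{thm.lower}(a), its lower bound uses noise that is serially dependent after the intervention. We do not claim this minimax rate for the subclass with i.i.d.\ noise.
\end{remark}

\section{Privacy Guarantees of $DPSC_{tar}$}\label{s.privtar}

We first show that the residual $r=\bar y+\xi-A^\top g(\bar y+\xi)$ is private. Given $r$, the weight $\phi(\ip{a_i}{r})$ depends on donor $i$ alone, so the prediction has low sensitivity.

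\begin{lemma}\label{lem.resid}
The residual $r$ is $18\eps_0^2$-zCDP.
\end{lemma}
\begin{proof}
Let $\Psi_X(r)=r+\sum_i\phi(\ip{a_i}{r})a_i-\bar y$. By \eqref{eq.kkt}, the residual satisfies $\Psi_X(r)=\xi$ for every value of $\xi$, so $\Psi_X$ is onto. It is also Lipschitz and strongly monotone, hence a bi-Lipschitz bijection. So $r$ has density
\[
\pi_X(r)=(2\pi\nu^2)^{-T_0/2}e^{-\|\Psi_X(r)\|^2/(2\nu^2)}\det\Big(I+\sum_i\phi'(\ip{a_i}{r})a_ia_i^\top\Big)
\]
almost everywhere. Let $X'$ replace $a_i$ by $a_i'$, and put $\cL=\log(\pi_X(r)/\pi_{X'}(r))$ with $r\sim\pi_X$.

Let $\Sigma\succeq I$ be the matrix in the determinant with the $i$-th term removed. Both determinants lie between $\det\Sigma$ and $(1+1/\lambda)\det\Sigma$. Also, $\Psi_{X'}(r)=\xi+d$, where $d=\phi(\ip{a_i'}{r})a_i'-\phi(\ip{a_i}{r})a_i$. Although $d$ depends on $\xi$, we always have $\|d\|\le2\tau$ and $|\ip{\xi}{d}|\le\tau\nu(|G|+|G'|)$. Here $G=\ip{a_i}{\xi}/\nu$ and $G'=\ip{a_i'}{\xi}/\nu$ are centered Gaussians of variance at most one. Since $\eps_0\le1/9$,
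\[
|\cL|\le1/\lambda+2\eps_0^2+\eps_0(|G|+|G'|)\le\eps_0(1+|G|+|G'|).
\]
Symmetrization and convexity of $\cosh$ give, for all real $x$,
\[
\E e^{x(\cL-\E\cL)}\le\E\cosh(2x\cL)\le\tfrac13\E\big[\cosh(6x\eps_0)+\cosh(6x\eps_0G)+\cosh(6x\eps_0G')\big]\le e^{18\eps_0^2x^2}.
\]
Since $\E e^{-\cL}=1$, the case $x=-1$ gives $\E\cL\le18\eps_0^2$. The case $x=\alpha-1$ then gives $D_\alpha(\pi_X\|\pi_{X'})\le18\eps_0^2\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.privtar}]
The output is $Y_X(r)+\zeta$, where $Y_X(r)_t=\clip(\sum_i\phi(\ip{a_i}{r})X_{it})$. For neighbors, $\|Y_X(r)-Y_{X'}(r)\|_\infty\le2\tau$ for every $r$. Put $\rho=18\eps_0^2$.

In the concentrated regime, composition gives zCDP with parameter
\[
\rho+\frac{4\tau^2T_1}{2(3k\tau)^2}\le\frac{2\eps^2}9+\frac{2\eps^2}9\le\frac{\eps^2}2 .
\]

In the pure regime, the output density at a point $o$ is $\E_{\pi_X}q(o-Y_X(r))$. Moving the argument of $q$ by at most $x$ in $\ell_\infty$ changes $q$ by a factor of at most $(1+x/(12k\tau))^{3T_1}$. With $x=2\tau$ this gives
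\[
q(o-Y_X(r))\le e^{\eps/2}q(o-Y_{X'}(r)).
\]
Let $F(r)$ be $q(o-Y_{X'}(r))$ divided by its supremum over $r$. Taking $x=2$ and using $k\tau\ge1/n$, we get $e^{-\Lambda}\le F\le1$ with $\Lambda=3T_1\ell$. By H\"older's inequality and Lemma \ref{lem.resid},
\[
\E_{\pi_X}F\le e^{\rho(\alpha-1)}(\E_{\pi_{X'}}F)^{1-1/\alpha}\le e^{\rho(\alpha-1)+\Lambda/\alpha}\,\E_{\pi_{X'}}F .
\]
For $\alpha=1+\sqrt{\Lambda/\rho}$, the exponent is at most $2\sqrt{\rho\Lambda}=2\eps\sqrt{54/900}\le\eps/2$. The two output densities therefore differ by a factor of at most $e^\eps$.
\end{proof}

\section{Accuracy Guarantees of $DPSC_{tar}$}\label{s.acctar}

\subsection{Accuracy of post-intervention prediction $y^{tar}$}

\begin{proof}[Proof of Theorem \ref{thm.acctar}]
We have $y^{tar}=y^{cap,\nu}+\zeta$. In the concentrated regime, $\E\|\zeta\|/\sqrt{T_1}\le3k\tau$. In the pure regime, $\|\zeta\|_\infty/(12k\tau)$ has density proportional to $x^{T_1-1}(1+x)^{-2T_1-1}$. This is the law of the ratio of independent Gamma variables with shapes $T_1$ and $T_1+1$, and its mean is one. So $\E\|\zeta\|/\sqrt{T_1}\le12k\tau$.
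\end{proof}

The proof also shows how to sample $\zeta$: draw its norm as above, and multiply by a uniform point on the surface of $[-1,1]^{T_1}$.

\subsection{Closed-form bounds on RMSE}

\begin{corollary}\label{cor.tar}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption \ref{a.link}, let $p\ge\max\{\|f\|_{(k)},1/n\}$. Take $\tau=p/k$ and $\mu=5\sqrt{(s^2/T_0+\nu^2)\ell}$. Then
\[\RMSE(y^{tar})\le CL\big(p+(s^2\ell/T_0)^{1/4}+\ell^{1/4}\sqrt{p/(k\eps_0)}\big).\]
\item[(b)] Under Assumption \ref{a.strong}, take $\tau=2/(cn)$ and $\mu=0$. Then
\[\RMSE(y^{tar})\le C_c\big(s/\sqrt{T_0}+s/\sqrt n+(k+1/\eps_0)/n\big).\]
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm.acctar}, \eqref{eq.b} and Lemma \ref{lem.np}. In (a), we have $\lambda\ge18\ge s^2$ and $\|f-f^\tau\|_1\le p$. Also $\lambda\|f^\tau\|^2\le\lambda\tau=2\nu$, where $\nu=p/(k\eps_0)$. In (b), both $\nu$ and $\lambda/n$ are at most $2/(cn\eps_0)$.
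\end{proof}

In the concentrated regime $1/\eps_0\le9k$, so (b) is the minimax rate of Theorem \ref{thm.minimax}. In the pure regime $1/\eps_0\le30k\sqrt{\ell/T_1}$, so the same holds once $T_1\ge\log n$.

Without strong factors, suppose the target is an average of $N\ge k$ donors. In the concentrated regime the last term of (a) is then $3\ell^{1/4}/\sqrt{N\eps}$. For fixed $s$ and $\eps$, the efficient algorithm therefore also achieves \eqref{eq.headline} for such targets.

\section{Conclusion}

Private synthetic control need not deteriorate as the donor pool grows. Up to the extrapolation constant, privacy costs the total weight of the $k$ heaviest donors, where $k$ depends only on the prediction horizon and the privacy budget. No algorithm does better, for any weight vector. With strong factors we obtained the full minimax rate.

Three questions remain open. We do not know whether \eqref{eq.headline} can be attained in polynomial time in all regimes. Our tuning uses public bounds on $s$, $L$ and $\|f\|_{(k)}$, and it would be useful to learn these privately. Finally, a gap of $\sqrt{\log(1/\delta)}$ remains for $(\eps,\delta)$-DP.

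\appendix

\section{Omitted Proofs for the Closed-Form Bounds}\label{app.np}

Put $w=u-\bar m=z_{pre}/\sqrt{T_0}+\xi$, which is independent of $A$. By Hoeffding's lemma, $\ip{x}{w}$ is sub-Gaussian with variance proxy $\omega^2\|x\|^2$ for each fixed $x$. So is each entry of $\bar Zx$. Fix $t>T_0$. For $\|\Delta\|\le1$ write $g=g(u+\Delta)$. Under either assumption,
\begin{equation}\label{eq.err}
\ip{g}{M_t}-m_t=\ip{\bar M^\top g-\bar m}{\theta_t}=\ip{A^\top g-\bar m}{\theta_t}-\ip{g}{\bar Z\theta_t}.
\end{equation}

\subsection{Proof of Lemma \ref{lem.np}(a)}

Consider the events $\|Aw\|_\infty\le\mu/2$ and $\|\bar Z\theta_t\|_\infty\le L\mu/2$. Each fails with probability at most $2ne^{-\mu^2/(8\omega^2)}\le(2n)^{-2}$. Failure therefore contributes at most $2/n$ to each of $\|B_t\|_{L^2}$ and $\|B_0\|_{L^2}$.

Define $H\ge0$ by $H^2=\|A^\top f^\tau-\bar m\|^2+\lambda\|f^\tau\|^2+3\mu$. Since $A^\top f^\tau-\bar m=\bar M^\top(f^\tau-f)+\bar Z^\top f^\tau$,
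\[
\E H^2\le\|f-f^\tau\|_1^2+(s^2+\lambda)\|f^\tau\|^2+3\mu .
\]
It suffices to show that $B_0\le H$ and $B_t\le2LH$ when both events hold.

Compare the objective \eqref{eq.obj} at $g$ and at $f^\tau$, for the target $\bar m+\Delta+w$. Expand the squares in $w$, and use $\ip{Aw}{g-f^\tau}\le\frac\mu2(\|g\|_1+1)$. This gives
\[
\|A^\top g-\bar m-\Delta\|^2+\lambda\|g\|^2+\mu\|g\|_1\le\|A^\top f^\tau-\bar m-\Delta\|^2+\lambda\|f^\tau\|^2+3\mu\le(H+\|\Delta\|)^2 .
\]
Taking $\Delta=0$ shows $B_0\le sH/\sqrt\lambda\le H$. For general $\Delta$, \eqref{eq.err} gives
\[
|\ip{g}{M_t}-m_t|\le L(H+2\|\Delta\|)+\tfrac L2(H+\|\Delta\|)^2\le L(H+H^2)+3L\|\Delta\|.
\]
Hence $B_t\le\min\{2,L(H+H^2)\}\le2LH$. \qed

\subsection{Proof of Lemma \ref{lem.np}(b)}

Let $\eta=\tau\sqrt n\,\|\bar Z\|$. Every feasible $g'$ satisfies $\|\bar Z^\top g'\|\le\eta$. We always have $\eta\le\tau ns\le4/c$. A matrix with independent centered entries in $[-s,s]$ satisfies $\|Z_{pre}\|\le Cs(\sqrt n+\sqrt{T_0}+x)$ with probability at least $1-2e^{-x^2}$ \cite[Theorem 4.4.5]{Ver18}. So $\|\eta\|_{L^2}\le C_c(s/\sqrt n+s/\sqrt{T_0})$.

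Let $e=\bar M^\top g-\bar m$. Suppose $e\ne0$, and put $v=e/\|e\|$. Both $v$ and $\bar m$ lie in the row space of $\bar M$ and have norm at most one. Define
\[
g'=\bar M(\bar M^\top\bar M)^+(\bar m-v).
\]
Then $\bar M^\top g'=\bar m-v$ and $\|g'\|_\infty\le2/(cn)=\tau$, so $g'$ is feasible. Put
\[
D=A^\top g-\bar m=e+\bar Z^\top g,\qquad D'=A^\top g'-\bar m=-v+\bar Z^\top g'.
\]
Optimality of $g$ gives $\ip{A(D-w-\Delta)+\lambda g}{g'-g}\ge0$. Using $\|g'-g\|_\infty\le2\tau$ and $\ip{g}{g'-g}\le\|g'\|^2/4$, we obtain
\[
\ip{D}{D-D'}\le2\tau\|Aw\|_1+2\tau n\|\Delta\|+\lambda n\tau^2/4 .
\]
On the other hand,
\[
\ip{D}{D-D'}\ge\ip{D}{v}+\|D\|^2-\eta\|D\|\ge\|e\|-\eta-\eta^2/4 .
\]
Combining the two displays, and noting that the case $e=0$ is trivial,
\[
\|e\|\le(1+1/c)\eta+2\tau\|Aw\|_1+\lambda/(c^2n)+(4/c)\|\Delta\|.
\]
By \eqref{eq.err}, $|\ip{g}{M_t}-m_t|\le\|e\|/\sqrt c$. After division by $\sqrt c$, the last term above equals $K\|\Delta\|$, so the other three terms bound $B_t$. The $L^2$ norm of $\|Aw\|_1$ is at most $n\omega$. Finally, $B_0\le s\tau\sqrt n=2s/(c\sqrt n)$. \qed

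\section{Omitted Proofs for the Lower Bounds}\label{app.lower}

\subsection{Proof of Theorem \ref{thm.lower}(b)}

Let $\beta=\frac s2\|f\|_{(j)}$, and assume $\beta>0$. Draw $v$ uniformly from $[-1,1]^{T_1}$. For each of the $\min\{j,n\}$ heaviest donors, independently draw $R_i\in\{\pm1\}^{T_1}$ with independent entries and mean $v$. Give that donor the data $\frac12\sign(f_i)(\mathbf 1_{T_0},sR_i)$. Give the other donors zero, and let the target be noiseless. Given $v$, this is an instance of the model with $\theta_t=sv_t\mathbf 1/\sqrt{T_0}$ and $m_{post}=\beta v$. The vector $y_{pre}$ is fixed.

Let $F=\clip(\hat y/\beta)$, $\bar e=\E\|F-v\|_1/T_1$ and $U_i=\ip{F}{R_i-v}$. Differentiating the law of the signs gives
\[
\E\Big[F_t\sum_i(R_{it}-v_t)\,\Big|\,v\Big]=(1-v_t^2)\,\frac{\partial}{\partial v_t}\E[F_t\mid v].
\]
Integration by parts then yields $\sum_i\E U_i=2\,\E\ip{v}{F}\ge T_1(2/3-2\bar e)$.

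Let $F'$ be computed after replacing $R_i$ in the input by a conditionally independent copy, and put $U_i'=\ip{F'}{R_i-v}$. Then $\E U_i'=0$ and $\E(U_i')^2\le T_1$. So the positive and negative parts of $U_i'$ have the same mean, which is at most $\sqrt{T_1}/2$. Both $|U_i|$ and $|U_i'|$ are at most $2T_1$. Integrating the privacy inequality over the upper and lower tails gives
\[
\E U_i\le(e^\eps-e^{-\eps})\sqrt{T_1}/2+4T_1\delta\le1.4\,\eps\sqrt{T_1}.
\]
Summing over at most $j$ donors gives $2/3-2\bar e\le0.35$, so $\bar e\ge1/7$. Hence $\RMSE\ge\beta/7$ for some $v$. \qed

\subsection{Proof of Theorem \ref{thm.minimax}}

The upper bound follows from Corollary \ref{cor.del}(b), or from predicting zero. For the lower bound we use one family of instances for each term. In all of them, every entry of $X_{pre}=M_{pre}$ is $1/2$ and the rows of $M$ are equal. So Assumption \ref{a.strong} holds.

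\emph{The term $k/n$.} Let $x=T_1/\eps$ in the pure regime and $x=\sqrt{T_1}/\eps$ in the concentrated regime, so that $x\ge\max\{1,k/2\}$. Let $J_1,\dots,J_n$ be independent Bernoulli variables with mean $\kappa=\min\{1,x/(2n)\}$, and let $J$ be their sum. For $v\in\{\pm1\}^{T_1}$, give donor $i$ the post-intervention data $sJ_iv$. With $f=\mathbf 1/n$ and a noiseless target, $m_{post}=s\kappa v$.

The database differs in $J$ rows from the one with $X_{post}=0$, whose output law we call $Q_0$. By convexity, $\mathrm{KL}(Q_v\|Q_0)\le\eps\,\E J\le T_1/2$ in the pure regime. In the concentrated regime,
\[
\mathrm{KL}(Q_v\|Q_0)\le\tfrac12\eps^2\,\E J^2\le\tfrac12\eps^2(x/2+x^2/4)\le T_1/2 .
\]
Lemma \ref{lem.fano} gives $\RMSE\ge s\kappa/25$.

\emph{The terms $n^{-1/2}$ and $T_0^{-1/2}$.} Let $R_1,\dots,R_N$ be independent signs with common mean $\pm1/(4\sqrt N)$. The two joint laws have KL divergence at most $1/6$, so their total variation distance is below $1/2$.

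For $N=n$, take $f=\mathbf 1/n$ and a noiseless target, and give donor $i$ the post-intervention data $\frac s2R_i\mathbf 1$. For $N=T_0$, let every entry of $X$ be $1/2$, take $f=\pm s\mathbf 1/(4n\sqrt{T_0})$, and let $y_t=\frac s2R_t$ for $t\le T_0$. In both cases $m_{post}=\pm s\mathbf 1/(8\sqrt N)$. Le Cam's two-point argument gives $\RMSE\ge s/(16\sqrt N)$ for one of the two signs.

The largest of the three lower bounds is at least a third of their sum. \qed

\end{document}
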